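\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Match}{\mathsf{Match}}
\newcommand{\Far}{\mathsf{Far}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cmp}{cmp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\avg}{avg}
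\DeclareMathOperator{\tr}{tr}

\title{Does One Classifier Fit Both Datasets?\\ Short Proofs for Two-Party Private Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties want to decide, under pure $\eps$-differential privacy and without a curator, whether some classifier fits their pooled data or every classifier makes at least $t$ mistakes. Haghifam, Patel, Blum, Fanti and Ziani bounded the smallest possible $t$ for thresholds and for halfspaces over a domain of size $m$. We give short, self-contained proofs of all four of their main bounds. Both lower bounds follow from one spectral inequality, without information complexity. Both testers run multiplicative weights on a constant number of noisy bits per round.

The simpler testers are also slightly better. For thresholds we obtain $t=O(\log\log m/\eps)$, which matches the lower bound. For halfspaces in $\R^d$ we obtain $t=O(d^3\log m/\eps)$, without using halfspace containers.
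\end{abstract}

\section{Introduction}

Before two institutions pay for a joint training project, they would like to know whether their data are compatible. The records that would settle the matter are often the ones they cannot disclose. Haghifam, Patel, Blum, Fanti and Ziani~\cite{HPBFZ26} turned this situation into a testing problem, and proved upper and lower bounds for two basic hypothesis classes. Their proofs draw on information complexity, LP decoding over finite fields, private histograms and geometric containers. We show that much less is needed.

\subsection{Problem Formalization}

We use the model of~\cite{HPBFZ26}. A domain $\X$ of size $m$ and a hypothesis class $\cH$ are public. Alice holds $n$ negative records $S_A\in\X^n$, and Bob holds $n$ positive records $S_B\in\X^n$. Let $\opt(S_A,S_B)$ be the fewest mistakes that a hypothesis in $\cH$ makes on these $2n$ records.

\begin{definition}[Private tester]
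Fix $t\in[n]$. An input is a \emph{Match input} if $\opt=0$ and a \emph{Far input} if $\opt\ge t$. An \emph{$\eps$-private tester with resolution $t$} is an $\eps$-DP two-party protocol (Definition~\ref{def:dp}) whose common output, $\Match$ or $\Far$, is correct on each such input with probability at least $1-\beta$. The failure probability $\beta$ is $0.1$ unless we specify it.
\end{definition}

\begin{center}
\fbox{\parbox{0.85\textwidth}{\centering\bfseries How small can the resolution be, and what does it take to prove it?}}
\end{center}

\subsection{Our Results}

We reprove both main theorems of~\cite{HPBFZ26} (Theorems 1.3 and 1.4 there) in full. Apart from elementary analysis and linear algebra, the proofs rely only on the Sauer--Shelah lemma. We do not revisit that paper's supplementary testers for small datasets.

\subsubsection{Thresholds on the Real Line}

The threshold $h_\theta$ labels $x$ positive exactly when $x\ge\theta$.

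\begin{theorem}[Informal version of Theorems~\ref{thm:thr-lb} and~\ref{thm:thr-ub}]
For every $\X\subset\R$ of sufficiently large size $m$, thresholds have a polynomial-time $\eps$-private tester with resolution $O(\log\log m/\eps)$, provided $n$ is at least this large. Every $\eps$-private tester has resolution $\Omega(\log\log m/\eps)$.
\end{theorem}

The upper bound in~\cite{HPBFZ26} has an additional factor $\log(\log\log m/\eps)$. Removing it determines the optimal resolution up to a constant.

\subsubsection{Halfspaces in Higher Dimensions}

The halfspace $h_w$, for $w\in\R^d$, labels $x$ positive exactly when $\ip{w}{x}\ge0$.

\begin{theorem}[Informal version of Theorems~\ref{thm:hs-lb} and~\ref{thm:hs-ub}]
For every $\X\subset\R^d$ of size $m$, halfspaces have an $\eps$-private tester with resolution $O(d^3\log(2m)/\eps)$, provided $n$ is at least this large. For large $d$ and $m\gtrsim d$, there is a single domain of size $m$ on which, for all small $\eps$ and all $n\gtrsim1/\eps$, every $\eps$-private tester has resolution
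\[
t\gtrsim\frac{\min\{d,\sqrt{n\eps}\}}{\eps}\,
\log\Bigl(2+\min\Bigl\{\frac md,\frac{n\eps}{d^2}\Bigr\}\Bigr).
\]
\end{theorem}

The upper bound stated in~\cite{HPBFZ26} is $O(d^2(d+\log\log m)\log m/\eps)$. Its proof quotes a bound of $2^{O(d)}$, with a universal constant, on the number of halfspace containers. Appendix~\ref{app:containers} shows that the constant cannot be universal. With the $d^{O(d)}$ containers of~\cite{BKMS19}, that argument loses a factor $\log d$. Our proof establishes the stated bound without this loss.

\begin{table}[t]
\small\centering
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
\textbf{Bound} & \textbf{Ingredients in \cite{HPBFZ26}} & \textbf{Ingredients here}\\
\midrule
Thresholds, lower & Information cost of DP; cited information complexity of Greater-Than & Lemma~\ref{lem:spectral}; norm of the Hilbert matrix\\[3pt]
Thresholds, upper & Hashed noisy histograms; binary search; two final stages with their own statistics & Lemma~\ref{lem:mw}; one order-revealing statistic\\[3pt]
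Halfspaces, lower & Information complexity of inner product; field traces; codes over $\mathbb F_q$; four kinds of polytope & Lemma~\ref{lem:spectral}; a Hadamard matrix; a pigeonhole code; one kind of polytope\\[3pt]
Halfspaces, upper & Carath\'eodory's theorem; cited container theorem; exponential mechanism & Lemma~\ref{lem:mw}; a rescaling lemma, proved here\\
\bottomrule
\end{tabularx}
\caption{The two sets of proofs.}
\end{table}

\subsection{Technical Overview}

\paragraph{Lower bounds: transcripts have rank one.}
As a function of the two inputs, the probability of a transcript is a rank-one matrix. Privacy keeps its factors nearly flat. A tester therefore cannot correlate with a matrix of small spectral norm. We apply this to the Hilbert matrix for thresholds and to a Hadamard matrix for halfspaces.

The halfspace instance keeps the plan of~\cite{HPBFZ26}: symbols lie on a parabola, one record pins each symbol, a chain computes a parity, and an expander protects against deleted pins. The new step is to impose the checks as linear equations over the reals and to pick their right-hand sides by pigeonhole. This removes the finite fields and the parity-check polytopes.

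\paragraph{Algorithms: multiplicative weights on noisy bits.}
An unbiased one-bit estimate of an average over $t$ records costs $O(1/t)$ in privacy. We use such bits to penalize candidate explanations of a Match input. On a Match input one candidate is never penalized in expectation, whereas on a Far input the average candidate always is.

For thresholds, the candidates are the $O(\log m)$ prefix lengths at which the datasets might separate. A round penalizes them by $\Omega(1)$ on average, so $O(\log\log m)$ rounds suffice. For halfspaces, the candidates are the at most $(2m)^d$ classifiers. We put them in isotropic position and test their mean. A record that the mean misclassifies penalizes them by $\Omega(1/d)$ on average, so $O(d^2\cdot d\log m)$ rounds suffice.

\subsection{Related Work}

The closest work is~\cite{HPBFZ26}, and we know of no other proof of its theorems. Besides the plan above, we take from it the hard instances for thresholds, the reduction to two ordered blocks with at most one common prefix of each length, and the finite set of candidate halfspaces.

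\paragraph{Lower bounds for private protocols.}
McGregor et al.~\cite{MMPRTV10} introduced both the information-cost method and a method based on the independence of the inputs given the transcript. Lemma~\ref{lem:spectral} is in the spirit of the latter. It is a private version of the spectral discrepancy bound~\cite{CG88}. Braverman and Weinstein~\cite{BW12} pass from discrepancy to information complexity, a step that pure privacy lets us skip. Srinivasan and Yehudayoff~\cite{SY23} used the Hilbert matrix to bound the discrepancy of Greater-Than. The expansion argument in Lemma~\ref{lem:code} is the standard one~\cite{SS96}.

\paragraph{Search with noisy answers.}
Our testers combine randomized response~\cite{War65} with multiplicative weights~\cite{LW94}. Comparing numbers by searching over hashed prefixes is the classical Greater-Than protocol~\cite{Nis93}. Querying a weighted median is standard in noisy binary search~\cite{KK07}.

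\paragraph{Geometry of halfspaces.}
Braverman, Kol, Moran and Saxena~\cite{BKMS19} introduced containers to solve distributed LP feasibility. We use a form of Forster's rescaling theorem~\cite{For02} instead, and prove it with a log-determinant potential as in Barthe~\cite{Bar98}. Close statements appear in \cite[Theorem~2]{CLMMPS15} and \cite[Corollary~4.20]{HKLM20}. The latter paper also combines rescaling with reweighting, for point location. Estimating angles by random hyperplanes is familiar from~\cite{GW95}.

\section{Preliminaries}

\subsection{Notation}

We write $[r]=\{1,\dots,r\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\preceq$ is the positive semidefinite order. The distance between two datasets is the number of records that must be replaced to turn one into the other.

\subsection{Two-Party DP and the Spectral Norm}

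Protocols may use public and private coins, and they terminate almost surely. The \emph{transcript} consists of the public coins and the messages. We regard the common output as the last message.

\begin{definition}[\cite{MMPRTV10}]\label{def:dp}
A party's \emph{view} is its input, its private coins and the transcript. A protocol is \emph{$\eps$-DP} if, on every input, replacing one record of either party changes the probability of each event in the other party's view by a factor of at most $e^\eps$.
\end{definition}

Replacing $\Delta$ records therefore costs a factor of at most $e^{\eps\Delta}$ (group privacy). When protocols are run in sequence, even adaptively, their privacy parameters add.

\begin{lemma}[Spectral bound]\label{lem:spectral}
Let $U$ be a finite set and $H\in\R^{U\times U}$. Let $(S_A^x)_{x\in U}$ and $(S_B^y)_{y\in U}$ be families of size-$n$ datasets, each of diameter at most $\Delta$. Suppose that $(S_A^x,S_B^y)$ is a Match input when $H_{xy}>0$ and a Far input when $H_{xy}<0$. If an $\eps$-private tester exists, then
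\[
e^{2\eps\Delta}\ \ge\ \frac{0.8\sum_{x,y}|H_{xy}|}{|U|\,\|H\|}.
\]
\end{lemma}

\begin{proof}
Given the public coins, the probability of a transcript $\tau$ on input $(x,y)$ is a product over its messages. It thus has the form $\alpha_\tau(x)\alpha'_\tau(y)$. (For continuous messages, read densities.) Fix $o\in U$, draw $\tau$ on input $(o,o)$, and set $a_x=\alpha_\tau(x)/\alpha_\tau(o)$ and $b_y=\alpha'_\tau(y)/\alpha'_\tau(o)$. By group privacy, all the transcript laws have the same null sets, and $0\le a_x,b_y\le e^{\eps\Delta}$ almost surely. The law on $(x,y)$ has density $a_xb_y$ with respect to the law on $(o,o)$.

Let $\sigma=1$ if the output is $\Match$ and $\sigma=-1$ otherwise. Correctness gives
\[
0.8\sum_{x,y}|H_{xy}|\le\sum_{x,y}H_{xy}\,\E_{x,y}[\sigma]
=\E_{o,o}[\sigma\,a^\top Hb]\le\|H\|\,|U|\,e^{2\eps\Delta}.\qedhere
\]
\end{proof}

\subsection{Testers from Noisy Bits}

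To \emph{report} a value $f\in[-1,1]$, a party sends $\pm2$ with probabilities $\frac12\pm\frac f4$. The report has mean $f$. Suppose that $f$ has sensitivity $s$, meaning that replacing a record changes it by at most $s$. Both probabilities are at least $1/4$ and change by at most $s/4$, so the report is $s$-DP.

\begin{lemma}[Multiplicative weights]\label{lem:mw}
Let $\W$ be a finite public set and $\gamma\in(0,1]$. Suppose that for every distribution $\mu$ with full support on $\W$ there is an $\eps_0$-DP protocol, called a \emph{round}, whose transcript determines a loss $\ell:\W\to[-1,1]$ such that:
\begin{itemize}
\item[\textup{(M)}] on each Match input, some $w^\star\in\W$ that does not depend on $\mu$ has $\E\,\ell(w^\star)\le0$;
\item[\textup{(F)}] on each Far input, $\sum_w\mu(w)\,\E\,\ell(w)\ge\gamma$.
\end{itemize}
Then $R=\lceil16\gamma^{-2}\ln(|\W|/\beta)\rceil$ rounds give an $R\eps_0$-private tester with failure probability at most $\beta$.
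\end{lemma}

\begin{proof}
Put $\eta=\gamma/4$ and start with weights $\omega(w)=1$. Run each round with $\mu\propto\omega$, and then multiply $\omega(w)$ by $1-\eta\ell(w)$. Output $\Match$ if the final total weight is at least $e^{-3\eta^2R}$, and $\Far$ otherwise.

On a Far input, each round multiplies the total weight by at most $1-4\eta^2$ in conditional expectation. Its final expectation is therefore at most $|\W|e^{-4\eta^2R}$. On a Match input, the bound $1/(1-z)\le1+z+2z^2$ for $|z|\le\frac12$ similarly gives $\E[1/\omega(w^\star)]\le e^{2\eta^2R}$. In both cases, Markov's inequality bounds the error by $|\W|e^{-\eta^2R}\le\beta$.
\end{proof}

\section{Thresholds in One Dimension}

Only the order of the domain matters, so we take $\X=\{0,\dots,m-1\}$.

\subsection{Lower Bound for Thresholds}

\begin{theorem}\label{thm:thr-lb}
For $m\ge3$ and $\eps>0$, every $\eps$-private tester for thresholds with resolution $t\in[n]$ satisfies
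$t\ge\frac1{2\eps}\ln\frac{\ln m-1}{4}$.
\end{theorem}

\begin{proof}
For $x,y\in\X$, let $S_A^x$ consist of $t$ copies of $x$ and $n-t$ copies of $0$. Let $S_B^y$ consist of $t$ copies of $y$ and $n-t$ copies of $m-1$. If $x<y$, the threshold $y$ makes no mistakes. If $x\ge y$, every threshold errs on Alice's copies of $x$ or on Bob's copies of $y$. So Lemma~\ref{lem:spectral} applies with $\Delta=t$ and
\[
H_{xy}=\frac1{y-x-\frac12}=-\mathrm i\pi\int_0^1e^{2\pi\mathrm i(y-x-1/2)\theta}\,d\theta .
\]
By Cauchy--Schwarz and Parseval,
\[
|a^\top Hb|\le\pi\int_0^1\Bigl|\sum_xa_xe^{-2\pi\mathrm ix\theta}\Bigr|\,\Bigl|\sum_yb_ye^{2\pi\mathrm iy\theta}\Bigr|\,d\theta\le\pi\|a\|\|b\|,
\]
so $\|H\|\le\pi$. Also $\sum_{x,y}|H_{xy}|\ge\sum_{s=1}^m(m-s)/s\ge m(\ln m-1)$. Hence $e^{2\eps t}\ge(\ln m-1)/4$.
\end{proof}

\subsection{Algorithm for Thresholds}

\subsubsection{Structural Properties}

Let $k=\lceil t/2\rceil$. Alice keeps her $k$ largest records and maps each $x$ to $2x+1$. Bob keeps his $k$ smallest records and maps each $y$ to $2y$. Call the resulting multisets $A$ and $B$. Replacing a record replaces at most one element of its owner's multiset.

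On a Match input $A<B$, meaning that every element of $A$ is below every element of $B$. On a Far input $A>B$. Indeed, otherwise Bob's largest kept record would exceed Alice's smallest kept record. A threshold placed at the former would make at most $2(k-1)<t$ mistakes.

Write the elements as strings of $b=\lceil\log_2(2m)\rceil$ bits, most significant first. Draw $x,x'$ from $A$ and $y,y'$ from $B$, uniformly and independently. Let $\cmp(x,x')\in\{-1,0,1\}$ be the sign of $x-x'$, and define
\begin{align*}
p_j&=\Pr[x_{\le j}=y_{\le j}],\\
\Psi_j&=\E\Bigl[\ind{x_{<j}=y_{<j}}\bigl(\cmp(x,x')-\cmp(y,y')+y_j-x_j\bigr)\Bigr].
\end{align*}
The last bits always differ, so $1=p_0\ge p_1\ge\dots\ge p_b=0$. The statistic $\Psi_j$ records which end of each block faces the other block.

\begin{lemma}\label{lem:order}
Let $j\in[b]$. If $A<B$, then $\Psi_j\ge p_{j-1}(1-p_j)$. If $A>B$, then $\Psi_j\le-p_{j-1}(1-p_j)$.
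\end{lemma}

\begin{proof}
Exchanging $A$ and $B$ negates $\Psi_j$, so assume $A<B$. We may also assume $p_{j-1}>0$. The strings with a given prefix of length $j-1$ form an interval. An interval that meets both blocks contains $\max A$, so exactly one of these intervals, say $I$, meets both. Put $\alpha=\Pr[x\in I]$ and $\alpha'=\Pr[y\in I]$, so that $p_{j-1}=\alpha\alpha'$.

Condition on $x,y\in I$. If $x'\in I$, then $\cmp(x,x')$ has mean zero by symmetry. If $x'\notin I$, then $x'<x$. So $\cmp(x,x')$ has mean $1-\alpha$, and likewise $-\cmp(y,y')$ has mean $1-\alpha'$. Since $x<y$, we also have $y_j-x_j=\ind{x_j\ne y_j}$. Using $2-\alpha-\alpha'\ge1-\alpha\alpha'$, we get
\begin{align*}
\Psi_j&=p_{j-1}(2-\alpha-\alpha')+(p_{j-1}-p_j)\\
&\ge p_{j-1}(1-p_{j-1})+p_{j-1}(p_{j-1}-p_j)=p_{j-1}(1-p_j).\qedhere
\end{align*}
\end{proof}

\subsubsection{Main Algorithm}

\begin{theorem}\label{thm:thr-ub}
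There is a universal constant $C$ such that the following holds for all $m\ge4$, $\eps>0$ and $\beta\in(0,1)$. If
\[
n\ge t\ge\frac C\eps\Bigl(\log\log m+\log\frac1\beta\Bigr),
\]
then thresholds have a polynomial-time $\eps$-private tester with resolution $t$ and failure probability at most $\beta$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:mw} with $\W=[b]$. Given $\mu$, let $j$ be a median, so that both $\{i\ge j\}$ and $\{i\le j\}$ have mass at least $\frac12$. Write $u=p_{j-1}$, $v=p_j$ and $\phi(s)=s(2s-1)$. The round will estimate
\[
L(i)=\ind{i\ge j}\,\phi(1-u)+\ind{i\le j}\,\phi(v)-5\Psi_j .
\]

\paragraph{Match case.}
Let $i^\star$ be the first index with $p_{i^\star}\le\frac12$. If $i^\star\ge j$ then $1-u\le\frac12$, and if $i^\star\le j$ then $v\le\frac12$. Since $\phi\le0$ on $[0,\frac12]$ and $\Psi_j\ge0$, we get $L(i^\star)\le0$.

\paragraph{Far case.}
Put $G=u(1-v)$, so that $-\Psi_j\ge G$. Since $u\ge v$, each of $u-v$, $u(1-u)$ and $v(1-v)$ is at most $G$. Writing $\phi(s)=s-2s(1-s)$, we get
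\[
\sum_i\mu(i)L(i)\ge\frac{1-u+v}2-2u(1-u)-2v(1-v)+5G\ge\frac12 .
\]

\paragraph{The round.}
Each of $u$, $v$ and the four terms of $\Psi_j$ has the form
\[
\E\bigl[\ind{x_{\le s}=y_{\le s}}\,f(x,x')\,g(y,y')\bigr]\qquad\text{with }|f|,|g|\le1 .
\]
To estimate such a quantity, draw public uniform bits $r_1,\dots,r_s$ and put $\chi(x)=(-1)^{r_1x_1+\dots+r_sx_s}$. Alice reports $\E_{x,x'}[\chi(x)f(x,x')]$ and Bob reports $\E_{y,y'}[\chi(y)g(y,y')]$. The product of the reports is unbiased, because $\E_r[\chi(x)\chi(y)]=\ind{x_{\le s}=y_{\le s}}$. Each reported value has sensitivity at most $4/k$, because a random pair involves a given element with probability at most $2/k$.

Take eight independent estimates: two of $u$, two of $v$, and one for each term of $\Psi_j$. As $\phi$ is quadratic, they give an unbiased estimate of every $L(i)$, bounded in absolute value by a universal constant $K\ge1$. Let $\ell(i)$ be this estimate divided by $K$. Lemma~\ref{lem:mw} applies with $\gamma=1/(2K)$ and $\eps_0=32/k\le64/t$. It uses $R=O(\log(b/\beta))$ rounds, so $R\eps_0\le\eps$ when $C$ is large. Each round averages over $k^2$ pairs and updates $b$ weights, which takes polynomial time.
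\end{proof}

\section{Halfspaces in High Dimensions}

\subsection{Lower Bound for Halfspaces}

We make no attempt to optimize constants. Put $\delta=2^{-22}$, and let $k\ge1/\delta$ and $q\ge2$ be powers of two. For $c\in[q]$ let $e(c)=(c,c^2)$. For $x\in[q]^k$ let $e(x)\in\R^{k\times2}$ have rows $e(x_1),\dots,e(x_k)$.

\paragraph{Step 1: a code by pigeonhole.}

\begin{lemma}\label{lem:code}
There is an affine subspace $\cL\subseteq\R^{k\times2}$, defined by $k/64$ equations, such that:
\begin{enumerate}
\item distinct elements of $\cL$ differ in more than $\delta k$ rows;
\item the set $U=\{x\in[q]^k:e(x)\in\cL\}$ has at least $q^{3k/4}$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $i\in[k]$, throw four balls independently into $r=k/128$ bins. For $1\le s\le\delta k$, the probability that the balls of some $s$ indices occupy at most $2s$ bins is at most
\[
\binom ks\binom r{2s}\Bigl(\frac{2s}r\Bigr)^{4s}\le\Bigl(\frac{4\mathrm e^3ks}{r^2}\Bigr)^s\le3^{-s}.
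\]
These bounds sum to less than one, so fix an outcome in which none of the events occurs. For any $s$ indices with $1\le s\le\delta k$, some bin then holds exactly one of their $4s$ balls. Let $G_{ji}$ count the balls of index $i$ in bin $j$. It follows that any $\delta k$ columns of $G$ are linearly independent. So every set $\cL=\{u:Gu=Y\}$ has the first property.

If bin $j$ holds $n_j$ balls, then row $j$ of $Ge(x)$ takes at most $q^3(1+n_j)^2$ values as $x$ varies. The $n_j$ have mean $512$. By the AM--GM inequality, $Ge(x)$ takes at most $(513^2q^3)^r\le q^{22r}\le q^{k/4}$ values. Let $Y$ be the most frequent one.
\end{proof}

\paragraph{Step 2: a polytope that evaluates a Hadamard matrix.}
Let $h$ be a $q\times q$ Hadamard matrix, that is, a sign matrix with orthogonal rows. For $x,y\in U$ put $H_{xy}=\prod_ih_{x_iy_i}$. This is a submatrix of $h^{\otimes k}$, so $\|H\|\le q^{k/2}$. Define
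\[
Q=\conv\bigl\{(e(a),\,e(b),\,s,\,h_{ab}s):a,b\in[q],\ s=\pm1\bigr\}\subset\R^6 .
\]
Let $P$ be the compact set of all $z=(u,v,s_0,\dots,s_k)\in\R^{5k+1}$ such that
\[
u,v\in\cL,\qquad s_0=s_k=1,\qquad(u_i,v_i,s_{i-1},s_i)\in Q\quad\text{for all }i\in[k].
\]
The \emph{pins} of Alice's word $x$ are the $k$ affine functions $z\mapsto u_{i2}-2x_iu_{i1}+x_i^2$. The pins of Bob's word $y$ are defined in the same way from $v$.

\begin{lemma}\label{lem:pins}
There is an $\eta>0$ such that the following holds for all $x,y\in U$. If $H_{xy}=1$, then all $2k$ pins vanish at some point of $P$. If $H_{xy}=-1$, then at every point of $P$ more than $\delta k$ pins exceed $\eta$.
\end{lemma}

\begin{proof}
If $H_{xy}=1$, take $u=e(x)$, $v=e(y)$ and $s_i=\prod_{j\le i}h_{x_jy_j}$.

For any $z\in P$, view $(u_i,v_i,s_{i-1},s_i)$ as the mean of a random generator $(e(a),e(b),s,h_{ab}s)$ of $Q$. The two pins at position $i$ equal $\E(a-x_i)^2$ and $\E(b-y_i)^2$. Suppose that at most $\delta k$ pins are positive. Then $u$ and $e(x)$ differ in at most $\delta k$ rows, so $u=e(x)$ by Lemma~\ref{lem:code}. Likewise $v=e(y)$. Hence all pins vanish, and $(a,b)=(x_i,y_i)$ almost surely at every position $i$. Therefore $s_i=h_{x_iy_i}s_{i-1}$ for all $i$, which gives $H_{xy}=s_k=1$.

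So when $H_{xy}=-1$, the $(\delta k+1)$-st largest pin is a positive continuous function on the compact set $P$. There are finitely many pairs $(x,y)$, so one $\eta$ serves for all of them.
\end{proof}

\paragraph{Step 3: from the polytope to datasets.}

\begin{lemma}\label{lem:scale}
There is a domain $\X_{k,q}\subset\R^{5k+2}$ with at most $kq^{19}$ points such that, if $\eps\le1/30$ and $n\eps\ge k^2q^{20}$, every $\eps$-private tester for halfspaces over $\X_{k,q}$ has resolution $t\ge\delta k\ln q/(20\eps)$.
\end{lemma}

\begin{proof}
Identify an affine function $f$ on $\R^{5k+1}$ with its coefficient vector, so that $f(z)=\ip{(z,1)}{f}$. The polytope $Q$ has at most $q^3$ vertices, and each facet is affinely spanned by at most six of them. So $q^{18}+12$ inequalities describe $Q$, including its affine hull. Hence $P=\{z:f(z)\ge0\text{ for all }f\in F\}$ for a set $F$ of at most $k(q^{18}+13)$ affine functions. With $L=\lceil t/(\delta k)\rceil\le t$, define the following datasets for $x,y\in U$:
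\begin{itemize}
\item $S_A^x$ has $t$ copies of the constant function $-1$, and $L$ copies of $p-\eta$ for each pin $p$ of $x$;
\item $S_B^y$ has $t$ copies of each $f\in F$, and $L$ copies of $\eta-p$ for each pin $p$ of $y$.
\end{itemize}
Let $\X_{k,q}$ consist of all records that occur. It has at most $1+|F|+2kq\le kq^{19}$ points and does not depend on $n$, $t$ or $\eps$. We may assume $t\le kq/\eps$, since otherwise we are done. Each dataset then has at most $kq^{19}t\le n$ records. Pad it to size $n$ with copies of one of its input-independent records. Both families have diameter at most $\Delta=kL\le t/\delta+k$.

If $H_{xy}=1$, then $w=(z,1)$ makes no mistakes for the point $z$ of Lemma~\ref{lem:pins}. Now let $H_{xy}=-1$, and suppose that some $w$ makes fewer than $t$ mistakes. It is correct on the constant $-1$, so after positive scaling $w=(z,1)$. It is correct on $F$, so $z\in P$. By Lemma~\ref{lem:pins} it makes more than $\delta kL\ge t$ mistakes, a contradiction.

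Lemma~\ref{lem:spectral} now gives $e^{2\eps\Delta}\ge0.8\,|U|/q^{k/2}\ge q^{k/5}$. Thus $t/\delta+k\ge k\ln q/(10\eps)$. Since $\eps\le1/30$, the term $k$ is at most half of the right side.
\end{proof}

\begin{theorem}\label{thm:hs-lb}
There is a universal constant $c>0$ such that the following holds. For all $d\ge2^{32}$ and $m\ge2^{20}d$ there is a domain $\X\subset\R^d$ of size $m$ such that, for all $\eps\le1/30$ and $n\ge2^{64}/\eps$, every $\eps$-private tester for halfspaces over $\X$ has resolution
\[
t\ge c\,\frac{\min\{d,\sqrt{n\eps}\}}\eps\,\log\Bigl(2+\min\Bigl\{\frac md,\frac{n\eps}{d^2}\Bigr\}\Bigr).
\]
In particular, $t\ge c\,d\log(m/d)/\eps$ once $n\ge md/\eps$.
\end{theorem}

\begin{proof}
Take the union of the domains $\X_{k,q}$ over all powers of two with $1/\delta\le k\le d/6$ and $2^{20}\le q^{20}\le m/d$. We embed them in $\R^d$ by appending zeros, which does not change $\opt$. Summing two geometric series, the union has at most $(d/3)(2m/d)\le m$ points. Add arbitrary points to reach size $m$.

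Given $n$ and $\eps$, put $X=\min\{m/d,\,n\eps/d^2\}$. Choose the largest powers of two with
\[
k\le2^{-10}\min\{d,\sqrt{n\eps}\}\qquad\text{and}\qquad q^{20}\le\max\{2^{20},X\}.
\]
This pair occurs in the union, and $k^2q^{20}\le n\eps$. By maximality, $k=\Omega(\min\{d,\sqrt{n\eps}\})$ and $\ln q=\Omega(\log(2+X))$. Restrict the tester to $\X_{k,q}$ and apply Lemma~\ref{lem:scale}.
\end{proof}

\subsection{Algorithm for Halfspaces}

\subsubsection{Structural Results and Tools}

For each labeling of $\X$ induced by a nonzero vector, put one such vector in $\W$. Halfspaces through the origin have VC dimension $d$, so the Sauer--Shelah lemma~\cite{Sau72} gives $|\W|\le\sum_{i\le d}\binom mi\le(2m)^d$. On a Match input, some $w^\star\in\W$ makes no mistakes, because the zero vector errs on Alice's records.

Fix a distribution $\mu$ with full support on $\W$. We first rescale the candidates so that none of them is an outlier.

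\begin{lemma}[Rescaling]\label{lem:rescale}
There are numbers $\lambda_w\ge0$, not all zero, such that the matrix $M=d\sum_w\mu(w)\lambda_www^\top$ satisfies $\lambda_www^\top\preceq M$ for every $w\in\W$.
\end{lemma}

\begin{proof}
Regard $M$ as a function of $\lambda$. For $\xi>0$, minimize
\[
\ln\det(\xi I+M)-d\sum_w\mu(w)\ln\lambda_w\qquad\text{over }\lambda\in(0,1]^\W .
\]
The minimum is attained, since the function tends to infinity when any $\lambda_w\to0$. Its derivative in $\ln\lambda_w$ is $d\mu(w)(\tau_w-1)$, where $\tau_w=\lambda_ww^\top(\xi I+M)^{-1}w$. So at the minimum $\tau_w\le1$, with equality unless $\lambda_w=1$. Equality cannot hold for all $w$, because $d\sum_w\mu(w)\tau_w=\tr\bigl(M(\xi I+M)^{-1}\bigr)<d$. Hence $\max_w\lambda_w=1$. The inequality $\tau_w\le1$ says that $\lambda_www^\top\preceq\xi I+M$. Take a limit point of the minimizers as $\xi\to0$.
\end{proof}

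Let $V\ne\{0\}$ be the range of $M$. By the lemma, it contains every $\sqrt{\lambda_w}\,w$. Inverting $M$ on $V$, define
\[
\bar w=\sum_w\mu(w)\sqrt{\lambda_w}\,w,\qquad\hat w=M^{-1/2}\sqrt{\lambda_w}\,w .
\]
Then $\|\hat w\|\le1$, and $\E_{w\sim\mu}[\hat w\hat w^\top]$ is $1/d$ times the identity on $V$.

\begin{lemma}\label{lem:xhat}
For each record $x$ that $\bar w$ misclassifies, there is a unit vector $\hat x\in V$ such that $\E_\mu\ip{\hat x}{\hat w}\le0$, while $\ip{\hat x}{\hat w}\ge0$ for every $w\in\W$ that classifies the record correctly.
\end{lemma}

\begin{proof}
Let $y\in\{\pm1\}$ be the label. If $M^{1/2}x\ne0$, take $\hat x=yM^{1/2}x/\|M^{1/2}x\|$. Then $\ip{\hat x}{\hat w}=\sqrt{\lambda_w}\,y\ip xw/\|M^{1/2}x\|$. This gives both claims, since $y\ip x{\bar w}\le0$.

Otherwise $x\perp V$, so every $w$ with $\lambda_w>0$ makes the same mistake as $\bar w$. The correct candidates thus have $\hat w=0$. Take any unit vector in $V$, with its sign chosen to satisfy the first claim.
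\end{proof}

We fix $\hat x$ by a public rule that depends only on $\mu$ and the labeled record. Let $\theta$ be the angle between $\hat x$ and $\hat w$, with $\theta=\pi/2$ if $\hat w=0$. Define
\[
\kappa=1-\frac{2\theta}\pi,\qquad L_x(w)=\|\hat w\|\,(\kappa^2-\kappa).
\]

\begin{lemma}[A mistake penalizes the average candidate]\label{lem:penalty}
Let $x$ be a record that $\bar w$ misclassifies. Then $L_x(w)\le0$ for every $w\in\W$ that classifies it correctly, and $\E_\mu L_x(w)\ge1/(5d)$.
\end{lemma}

\begin{proof}
A correct $w$ has $\kappa\in[0,1]$, which gives the first claim. For the second, put $\rho=\cos\theta=\sin(\pi\kappa/2)$. The bounds $|z-\sin z|\le|z|^3/6$ and $|\sin z|\le|z|$ give $|\kappa-2\rho/\pi|\le\kappa^2/2$ and $\kappa^2/2\ge\rho^2/5$. Hence $\kappa^2-\kappa\ge\rho^2/5-2\rho/\pi$. Since $\ip{\hat x}{\hat w}=\|\hat w\|\rho$ and $\|\hat w\|\le1$,
\[
L_x(w)\ge\tfrac15\ip{\hat x}{\hat w}^2-\tfrac2\pi\ip{\hat x}{\hat w}.
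\]
Now use $\E_\mu\ip{\hat x}{\hat w}^2=1/d$ and $\E_\mu\ip{\hat x}{\hat w}\le0$.
\end{proof}

\subsubsection{Main Algorithm}

Given $\mu$, one round consists of the following steps.
\begin{enumerate}
\item The parties compute $\bar w$. For $P\in\{A,B\}$, let $E_P$ be the multiset of $P$'s records that $\bar w$ misclassifies, and write
\[
\avg_Pf=\frac1{\max\{|E_P|,t\}}\sum_{x\in E_P}f(x).
\]
\item They draw public independent standard Gaussian vectors $g_1,g_2\in\R^d$ and put $\sigma_i(z)=\sign\ip{g_i}z$.
\item Party $P$ sends a report $Y_P$ of $\avg_P\sigma_1(\hat x)$ and a report $Z_P$ of $\avg_P\sigma_1(\hat x)\sigma_2(\hat x)$.
\item The loss is
\[
\ell(w)=\frac{\|\hat w\|}8\sum_{P\in\{A,B\}}\bigl(Z_P\,\sigma_1(\hat w)\sigma_2(\hat w)-Y_P\,\sigma_1(\hat w)\bigr)\ \in[-1,1].
\]
\end{enumerate}

\begin{theorem}\label{thm:hs-ub}
There is a universal constant $C$ such that the following holds for every $\X\subset\R^d$ of size $m$, every $\eps>0$ and every $\beta\in(0,1)$. If
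\[
n\ge t\ge\frac{Cd^2}\eps\Bigl(d\log(2m)+\log\frac1\beta\Bigr),
\]
then halfspaces over $\X$ have an $\eps$-private tester with resolution $t$ and failure probability at most $\beta$.
\end{theorem}

\begin{proof}
We begin with privacy. Each reported value is the mean of a list of numbers in $[-1,1]$, padded with zeros to length $t$ if it is shorter. Replacing a record changes, adds or removes at most one entry. The sensitivity is therefore at most $2/t$, and a round is $(4/t)$-DP.

A random hyperplane separates two vectors at angle $\theta$ with probability $\theta/\pi$. So $\E[\sigma_i(\hat x)\sigma_i(\hat w)]=\kappa$. Since $g_1$ and $g_2$ are independent and the reports are unbiased,
\[
\E\,\ell(w)=\frac18\sum_P\avg_PL_x(w).
\]

\paragraph{Match case.}
The candidate $w^\star$ classifies every record correctly, so $\E\,\ell(w^\star)\le0$ by Lemma~\ref{lem:penalty}.

\paragraph{Far case.}
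The halfspace $\bar w$ makes at least $t$ mistakes, so $|E_A|+|E_B|\ge t$. By Lemma~\ref{lem:penalty},
\[
\sum_w\mu(w)\,\E\,\ell(w)\ge\frac1{40d}\sum_P\min\Bigl\{1,\frac{|E_P|}t\Bigr\}\ge\frac1{40d}.
\]

Lemma~\ref{lem:mw} thus gives a tester with $R=O\bigl(d^2(d\log(2m)+\log(1/\beta))\bigr)$ rounds. Its privacy parameter is $4R/t$, which is at most $\eps$ when $C$ is large.
\end{proof}

\appendix

\section{On the Number of Halfspace Containers}\label{app:containers}

This appendix is not used in the proofs above. A family of subsets of a finite set $S\subset\R^d$ is a family of \emph{$\eta$-containers} if for every halfspace $H$ some member $C$ satisfies $H\cap S\subseteq C$ and $|C\setminus H|\le\eta|S|$. The container lemma as stated in~\cite{HPBFZ26} promises such a family of size $(2/\eta)^{cd}$ for a universal $c$. It is applied there with $\eta=1/4$.

\begin{proposition}
For every $c>0$ and all sufficiently large $d$, some finite $S\subset\R^d$ has no family of $\frac14$-containers of size at most $8^{cd}$.
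\end{proposition}

\begin{proof}
By a volume argument, there is a $\rho=\rho(c)>0$ such that for all $d\ge2$ the unit sphere contains a $\rho$-separated set $T$ of at least $2^d8^{cd}$ points. Let $g$ be a standard Gaussian vector. The signs of $\ip gh$ for $h\in T$ determine finitely many events. Choose a Gaussian sample $S$ in which each of these events has frequency within $0.01$ of its probability.

Suppose that $8^{cd}$ containers suffice. Then one container $C$ serves the halfspaces $\{z:\ip zh\ge0\}$ for all $h$ in a set $T'\subseteq T$ of size $2^d$. It has $|C|\le0.76|S|$. Hence $Z=\max_{h\in T'}\ip gh$ is negative with probability at least $0.23$.

We use two standard Gaussian inequalities~\cite{BLM13}. Sudakov's inequality gives $\E Z=\Omega(\rho\sqrt{\log|T'|})=\Omega(\rho\sqrt d)$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}Z\le1$, since $Z$ is a $1$-Lipschitz function of $g$. By Chebyshev's inequality, $\Pr[Z<0]=O(1/(\rho^2d))$, a contradiction for large $d$.
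\end{proof}

\end{document}
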